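# Uniform inference over time windows for the Sobol pick freeze method

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is driven by a long sequence of random inputs, one wants to know which periods of time matter most for its output. The importance of a time window is measured by its Sobol index, and the pick freeze method estimates all these indices from the same two input samples. We ask when the estimates are reliable simultaneously. For groups of inputs with at most $d$ endpoints, the answer is governed by the $d$-th moment $\nu_d$ of the dimension distribution of the model. If $\nu_d$ is finite, the estimators are uniformly consistent. For bounded outputs they also satisfy a functional central limit theorem, and a concentration inequality in which $\nu_d$ replaces the number of groups. No weaker moment condition suffices: under any such condition there is a two-valued model in which, almost surely and for every large sample size, some group of index 0 receives the estimate 1.

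**Contents.** 1 Introduction. 2 Pick freeze method for a family of groups. 3 Uniform CLT with application to significance tests. 4 Concentration inequality. 5 Maximal inequalities.

## 1 Introduction

Simulation codes are often fed by a long sequence of uncertain quantities, such as the innovations of a time series or the noise increments of a stochastic differential equation. A single term rarely matters much, and the useful question is which periods of time do (see for example [7]). When the terms are independent, the importance of a group $u$ of them is measured by its closed Sobol index $S^u$, the share of the output variance that the group explains alone [17].

The pick freeze method estimates $S^u$ without any smoothness assumption. Two input samples are drawn, and the model is rerun on the hybrid that follows the first sample inside $u$ and the second outside. The same two samples serve for every $u$. It is then tempting to slide and stretch a window, refine the time grid, and report the window with the largest estimate. To justify this, the error must be small for all windows at once.

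In [8], Gamboa, Janon, Klein, Lagnoux and Prieur, building on [11], prove a joint central limit theorem (CLT) for a fixed list of $k$ groups and concentration inequalities for a single group. They point out that the inputs may be random processes. This raises two questions. The first is whether the joint CLT survives when the list consists of all windows. The second is whether one can avoid the factor $k$ that a union bound puts in front of the concentration inequalities. Later work on many pick freeze estimates treats sparse first-order indices [6], or the $2^p$ indices of a model with a fixed number $p$ of inputs [5]. To our knowledge, neither question has been studied.

We show that both have the same sharp answer, in terms of Owen's dimension distribution [16]: each free endpoint of the group costs exactly one moment. In particular, a finite mean dimension allows one to scan all initial segments, but not all windows.

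The main tool is a maximal form of the Efron–Stein inequality. Its closest relative is the link between Gaussian Sobolev capacities of order $d$ and $d$-parameter Ornstein–Uhlenbeck processes [18]. There the parameters have a product structure, which is lost here when two endpoints approach each other. Geiss and Ylinen [9] resample a Brownian path on a window and define norms by a supremum over windows outside the expectation, whereas we need it inside. Our counterexample is in the spirit of the exceptional times of [2].

Section 2 defines the estimators and states the maximal inequality. Section 3 gives the limit theorems and shows that their moment condition is optimal. Section 4 gives the concentration inequality. Section 5 proves the maximal inequality and a weaker version for all Vapnik–Chervonenkis (VC) families of groups.

## 2 Pick freeze method for a family of groups

### 2.1 Black box model and dimension distribution

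Let $I$ be a finite or countable totally ordered set, and let $X=(X_i)_{i\in I}$ be independent inputs with values in arbitrary measurable spaces. The output $Y=f(X)$ has variance $V\in(0,\infty)$.

Write $f=\sum_w f_w$ for the Hoeffding decomposition. The sum is orthogonal and runs over finite $w\subset I$. The term $f_w$ depends only on $(X_i)_{i\in w}$ and integrates to zero in each of these variables. For $u\subset I$,
$$S^u=\frac{\operatorname{Var}\mathbb E(Y\mid X_i,\ i\in u)}{V}.$$
The *dimension distribution* is the law of the random integer $D\ge1$ given by
$$\mathbb P(D=m)=\frac1V\sum_{|w|=m}\|f_w\|_2^2 .$$
For an integer $d\ge1$ we set
$$\mathcal E_d(f)=\sum_w|w|^d\|f_w\|_2^2,\qquad \nu_d=\mathbb E D^d=\mathcal E_d(f)/V .$$
The *mean dimension* $\nu_1$ is the sum of the total indices $S_i^{\rm tot}=V^{-1}\sum_{w\ni i}\|f_w\|_2^2$.

Let $[t]=\{i\in I:i\le t\}$, and let $\oplus$ denote symmetric difference. The groups with at most $d$ endpoints form the countable family
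$$\mathcal W_d=\big\{c\oplus[t_1]\oplus\dots\oplus[t_r]:\ c\in\{\emptyset,I\},\ 0\le r\le d,\ t_l\in I\big\}.$$
For finite $I$, these are the sets whose indicator changes value at most $d$ times.

### 2.2 Monte Carlo estimation

Let $X'$ be an independent copy of $X$. Put $X_i^u=X_i$ for $i\in u$ and $X_i^u=X_i'$ otherwise, and let $Y^u=f(X^u)$. Then $\operatorname{Cov}(Y,Y^u)=VS^u$ [11]. Independent copies $(X^{(n)},X'^{(n)})$ of $(X,X')$ give outputs $Y_n$ and $Y_n^u$.

**Notation.** A bar denotes an average over $n=1,\dots,N$. The constant $C_d$ depends only on $d$ and may change from line to line. We write $f_{\le m}=\sum_{|w|\le m}f_w$ and $f_{>m}=f-f_{\le m}$, and say that $f$ has *degree* at most $m$ if $f_{>m}=0$.

**The two estimators.** For each group, the estimators of [8, 11] are
$$S_N^u=\frac{\overline{YY^u}-\overline Y\;\overline{Y^u}}{\overline{Y^2}-\overline Y^2},\qquad
T_N^u=\frac{\overline{YY^u}-\frac14\big(\overline Y+\overline{Y^u}\big)^2}{\frac12\big(\overline{Y^2}+\overline{(Y^u)^2}\big)-\frac14\big(\overline Y+\overline{Y^u}\big)^2}.$$
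Their uniform error is
$$\mathrm{Err}_N=\sup_{u\in\mathcal W_d}\max\big(|S_N^u-S^u|,\,|T_N^u-S^u|\big),$$
taken to be infinite if a denominator vanishes. All our positive results on $\mathcal W_d$ rest on the following inequality, proved in Section 5.

**Theorem 2.1.** *For every square integrable $f$,*
$$\mathbb E\sup_{u\in\mathcal W_d}(Y^u-\mathbb EY)^2\le C_d\,\mathcal E_d(f).$$

**Remark 2.2.** It is essential that all groups share the same $X'$. With a new copy for each group, uniform consistency over infinitely many groups already fails when $Y=X_1$ is a random sign.

## 3 Uniform CLT with application to significance tests

### 3.1 Main results

**Theorem 3.1.** *Assume that $\nu_d<\infty$.*

1. *$\mathrm{Err}_N\to0$ almost surely.*
2. *If $Y$ is bounded, the processes $\sqrt N(S_N^u-S^u)$ and $\sqrt N(T_N^u-S^u)$ converge in law in $\ell^\infty(\mathcal W_d)$ to tight centered Gaussian processes $G_S$ and $G_T$. With $Y$ centered, their covariances are $\operatorname{Cov}(A^u,A^v)/V^2$, where respectively*
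$$A^u=YY^u-S^uY^2\qquad\text{and}\qquad A^u=YY^u-S^u\,\frac{Y^2+(Y^u)^2}2 .$$

**Theorem 3.2.** *Let $\psi\ge1$ be nondecreasing, with $\liminf_{m\to\infty}\psi(m)/m^d=0$. There is a model with inputs $X_1,X_2,\dots$ uniform on $[0,1)$, output in $\{-1,1\}$ and $\mathbb E\psi(D)<\infty$, that has the following property. Almost surely, for every $N$, some $u\in\mathcal W_d$ satisfies*
$$S^u=0\qquad\text{and}\qquad Y_n^u=Y_n\ \text{ for all }n\le N .$$
*For this group, $S_N^u=T_N^u=1$ as soon as $Y_1,\dots,Y_N$ are not all equal.*

Thus a condition $\mathbb E\psi(D)<\infty$, with $\psi\ge1$ nondecreasing, guarantees uniform consistency for all bounded models if and only if $\inf_m\psi(m)/m^d>0$. In that case it also guarantees the uniform CLT.

### 3.2 Some particular cases

1. For $d=1$ we obtain a CLT for the whole curve $t\mapsto S^{[t]}$, which defines the truncation dimension [3]. For bounded $Y$, the only condition is $\sum_iS_i^{\rm tot}<\infty$.

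2. The family $\mathcal W_2$ contains all windows $(s,t]$ and their complements, so it covers their closed and total indices. Unions of $r$ windows need the moment of order $2r$, since the bad groups constructed below for $d=2r$ are such unions.

3. Take $d\ge2$ and $\psi(m)=m^d/\log(em)$ in Theorem 3.2, so that $\nu_1<\infty$. Since
$$\mathbb E(Y^u-Y^v)^2\le2V\sum_{i\in u\oplus v}S_i^{\rm tot},$$
the family $(Y^u)_{u\in\mathcal W_d}$ has polynomial $L^2$ covering numbers. The Gaussian processes with the covariances of Theorem 3.1 therefore have bounded paths, and the CLT of [8] holds for every finite list of groups. Yet $\mathrm{Err}_N\ge1$ for every $N$. The limiting covariance gives no warning of the failure.

4. Let $Y$ be a functional of a Brownian path on $[0,1]$, and let the $X_i$ be its increment processes on the cells of a finite grid. The component $Y_{(m)}$ of $Y$ in the $m$-th Wiener chaos has degree at most $m$, so $\mathcal E_d(f)\le\sum_mm^d\|Y_{(m)}\|_2^2$. For $Y$ in the Malliavin–Sobolev space $\mathbb D^{d,2}$, the bounds of Theorems 2.1 and 4.1 are thus uniform over all grids.

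### 3.3 Proof of Theorem 3.1

The estimators are translation invariant, so we assume $\mathbb EY=0$. Each is a fixed rational function of
$$\big(\overline{YY^u},\ \overline Y,\ \overline{Y^u},\ \overline{Y^2},\ \overline{(Y^u)^2}\big).$$
This function is smooth near the compact set $[0,V]\times\{(0,0,V,V)\}$, which contains all the mean vectors. It is therefore enough to study the empirical means of the three families
$$Y^u,\qquad YY^u,\qquad (Y^u)^2\qquad(u\in\mathcal W_d).\tag{1}$$
Take finite sets $I_r\uparrow I$ and put $f^r=\mathbb E(f\mid X_i,\ i\in I_r)$. Then $\mathcal E_d(f-f^r)\to0$, and $f^r(X^u)$ depends on $u$ only through $u\cap I_r$.

**Proof of 1.** Let $M=\sup_u|Y^u|$ and $\rho_r=\sup_u|Y^u-f^r(X^u)|$. By Theorem 2.1, $M\in L^2$ and $\rho_r\to0$ in $L^2$. Replacing $Y^u$ by $f^r(X^u)$ makes the families (1) finite. It changes each of their members by at most $\rho_r(1+2M+\rho_r)$, whose expectation tends to zero. Apply the strong law of large numbers to the finite families and to this bound, and let $r\to\infty$.

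**Proof of 2.** Regard $\mathbf X_i=(X_i^{(1)},\dots,X_i^{(N)})$ as a single input. With respect to these inputs, the Hoeffding components of $N^{-1/2}\sum_n(f-f^r)(X^{(n)})$ have the same norms as those of $f-f^r$. Theorem 2.1 gives, for all $N$,
$$\mathbb E\sup_u\Big|N^{-1/2}\sum_n(f-f^r)(X^{(n),u})\Big|^2\le C_d\,\mathcal E_d(f-f^r).$$
Partition $\mathcal W_d$ into finitely many classes according to $u\cap I_r$. The oscillation of the empirical process of $Y^u$ within classes tends to zero in $L^2$ as $r\to\infty$, uniformly in $N$. Hence $\{Y^u\}$ is a Donsker class [19, Theorems 1.5.4 and 1.5.6].

Products of uniformly bounded Donsker classes are Donsker [19, Example 2.10.8], so the union of the families (1) is Donsker. A first-order Taylor expansion, uniform in $u$, shows that each normalized error equals $V^{-1}\sqrt N\,\overline{A^u}+o_{\mathbb P}(1)$ in $\ell^\infty(\mathcal W_d)$. ∎

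### 3.4 Proof of Theorem 3.2

**1. The inputs.** Input 1 comes first and is followed by finite blocks $k=1,2,\dots$. Block $k$ is built in $k$ stages, numbered $j=\binom k2+1,\dots,\binom{k+1}2$. Note that $j\ge k$.

A block starts as $d$ consecutive empty zones. A zone holding $n$ inputs has $n+1$ gaps. At stage $j$ we insert $q_j\ge1$ new inputs in every gap of every zone of the current block, and we call $P_j$ the set of these new inputs.

Let $m_j$ be the total number of inputs after stage $j$, with $m_0=1$. Then $m_j\le(q_j+1)(m_{j-1}+d)$. We choose $q_j$ so that
$$\theta_j:=8^j(q_j+1)^{-d}\qquad\text{satisfies}\qquad\theta_j\,\psi(m_j)\le4^{-j}.$$
For this it suffices to take $q_j+1=\lfloor m/(m_{j-1}+d)\rfloor$, with $m$ large and $\psi(m)/m^d$ small enough. In particular $\theta_j\le4^{-j}$.

**2. The model.** Let $\phi_0(x)$ be $1$ if $x_1\ge1/2$ and $-1$ otherwise. For $j\ge1$, let $\phi_j(x)$ be $-1$ if the fractional part of $\sum_{i\in P_j}x_i$ is less than $\theta_j$, and $1$ otherwise. Put $f=\prod_{j\ge0}\phi_j$. This is almost surely defined because $\sum\theta_j<\infty$. We have $V=1$, and $S^u=0$ whenever $1\notin u$.

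The function $\phi_0\cdots\phi_{j-1}$ has degree at most $m_{j-1}$ and differs from $f$ with probability at most $\sum_{l\ge j}\theta_l$. Therefore $\mathbb P(D>m_{j-1})\le4\sum_{l\ge j}\theta_l$, and
$$\mathbb E\psi(D)\le\psi(1)+4\sum_{j\ge1}\psi(m_j)\sum_{l\ge j}\theta_l\le\psi(1)+4\sum_{l\ge1}l\,4^{-l}<\infty .$$

**3. The groups.** Choose one gap in each zone of the completed block $k$. Let $u$ be the set of inputs preceded by an odd number of chosen gaps. Then $u\in\mathcal W_d$ and $1\notin u$, and the part of $u$ outside the block does not depend on the choice.

The gaps can be chosen stage by stage, since each gap splits into $q_j+1$ gaps at stage $j$. The choices up to stage $j$ determine $u\cap P_j$. Given the earlier choices, the $(q_j+1)^d$ options at stage $j$ give distinct sets $u\cap P_j$.

For two distinct options, each of the two sums $\sum_{i\in P_j}X_i^u$ contains a uniform variable absent from the other. Their fractional parts are therefore independent and uniform. So the vectors
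$$\Phi_j=\big(\phi_j(X^{(n),u})\big)_{n\le k}$$
attached to the different options are pairwise independent.

**4. Steering the sample.** Fix $\varepsilon\in\{-1,1\}^k$. If $j$ is the $n$-th stage of block $k$, we look for an option for which $\Phi_j$ equals $\varepsilon_n$ in position $n$ and $1$ elsewhere. The earlier choices do not involve the variables in $P_j$. Conditionally on them, each option succeeds with probability at least $\theta_j(1-\theta_j)^{k-1}\ge\theta_j/2$. By Chebyshev's inequality, all options fail with probability at most
$$\frac2{\theta_j(q_j+1)^d}=2\cdot8^{-j}.$$
The probability of a failure for some $\varepsilon$ at some stage of the block is at most $2^k\sum_{j\ge k}2\cdot8^{-j}\le3\cdot4^{-k}$.

By the Borel–Cantelli lemma, almost surely there is no failure for all large $k$. The coordinatewise product of the vectors $\Phi_j$ of block $k$ then takes every value in $\{-1,1\}^k$ as the gaps vary. The other factors of $f$ do not depend on the gaps. Hence $(Y_1^u,\dots,Y_k^u)$ also takes every value, including $(Y_1,\dots,Y_k)$. Take $k\ge N$. ∎

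### 3.5 Significance tests

Suppose that $Y$ is bounded and $\nu_d<\infty$, and let $z_\alpha$ satisfy $\mathbb P(\sup_u|G_S(u)|\ge z_\alpha)\le\alpha$. By Theorem 3.1, the intervals $S_N^u\pm z_\alpha/\sqrt N$ cover all the indices simultaneously with asymptotic probability at least $1-\alpha$.

One may therefore reject $H_0:S^u=0$ whenever $S_N^u>z_\alpha/\sqrt N$. The asymptotic probability of any false rejection is at most $\alpha$, however many groups are tried and however they are selected from the data. In the model of Theorem 3.2, by contrast, every fixed threshold below 1 produces false rejections.

## 4 Concentration inequality

**Theorem 4.1.** *Assume that $|Y-\mathbb EY|\le b$. For all $N\ge1$ and $0<y\le1$,*
$$\mathbb P(\mathrm{Err}_N\ge y)\le C_d\,\nu_d\,\exp\Big(-\frac{Ny^2V^2}{7000\,b^4}\Big).$$

**Remark 4.2.** With $p$ inputs, a union bound over the inequalities of [8] has a prefactor of order $p^d$. Here the prefactor is of order $\nu_d\le p^d$, and $p$ may be infinite. We have not optimized the constants.

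The resulting rate $\sqrt{\log(e\nu_d)/N}$ is optimal for fixed $d$. Indeed, let $Y=X_1\cdots X_p$ be a product of fair signs. Then $\nu_d=p^d$, and $G_S([1]),\dots,G_S([p-1])$ are independent standard Gaussian variables. Their maximum is of order $\sqrt{\log p}$.

*Proof.* We may assume $\mathbb EY=0$ and $b=1$, so that $V\le1$. Let $\eta_n$ be independent fair signs, independent of the sample, and put $R=\sup_u|\sum_n\eta_nY_n^u|$.

**1. A product model.** Fix the signs and $\lambda\in\mathbb R$. Consider
$$F=\prod_{n=1}^N\big(\cosh\lambda+\eta_nf(X^{(n)})\sinh\lambda\big)$$
as a function of the inputs $\mathbf X_i$ of Section 3.3. By convexity of the exponential, $\exp(\lambda\sum_n\eta_nY_n^u)\le F(\mathbf X^u)$.

Expand $F$ into multiples of the orthogonal products $\prod_{n\in A}f_{w_n}(X^{(n)})$, where $A\subset\{1,\dots,N\}$ and $w_n\ne\emptyset$. Such a product lies in the Hoeffding space indexed by $\bigcup_nw_n$. Since $|\bigcup_nw_n|^d\le|A|^{d-1}\sum_n|w_n|^d$ and $a^d\le C_d2^a$,
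$$\mathcal E_d(F)\le\nu_d\sum_{a}\binom Na a^d(\cosh^2\lambda)^{N-a}(V\sinh^2\lambda)^a\le C_d\nu_d(1+3\sinh^2\lambda)^N .$$
Moreover $1+3\sinh^2\lambda\le\cosh^6\lambda\le e^{3\lambda^2}$ and $(\mathbb EF)^2\le e^{N\lambda^2}$. Applying Theorem 2.1 to $F$, for both signs of $\lambda$, gives
$$\mathbb Ee^{2\lambda R}\le C_d\,\nu_d\,e^{3N\lambda^2}\qquad(\lambda>0).\tag{2}$$

**2. The three empirical means.** Let $\Xi$ be $N$ times the uniform deviation of the empirical mean from the true mean, for one of the families (1). Each family has the form $2\varphi_n(Y_n^u)$, where $\varphi_n(t)$ is $t/2$, $Y_nt/2$ or $t^2/2$. These maps vanish at 0 and are 1-Lipschitz on $[-1,1]$.

For such maps and any convex increasing $\Psi$, the contraction principle [12, Theorem 4.12] gives
$$\mathbb E\Psi\Big(\tfrac12\sup_u\Big|\sum_n\eta_n\varphi_n(Y_n^u)\Big|\Big)\le\mathbb E\Psi(R).$$
Symmetrization costs one more factor 2. Thus (2) yields $\mathbb Ee^{\lambda\Xi}\le\mathbb Ee^{8\lambda R}\le C_d\nu_de^{48N\lambda^2}$, and
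$$\mathbb P(\Xi\ge Nx)\le C_d\,\nu_d\,e^{-Nx^2/192}.$$

**3. The ratios.** Suppose that the three uniform deviations are at most $x\le V/6$. Then all numerators are within $2x$ of $VS^u$ and all denominators are within $2x$ of $V$. So $\mathrm{Err}_N\le4x/(V-2x)\le6x/V$. Hence $\mathrm{Err}_N\ge y$ forces one of the deviations to be at least $yV/6$. We conclude since $192\cdot36<7000$. ∎

## 5 Maximal inequalities

### 5.1 Hypercontractivity and reduction to finite spaces

We recall the following consequence of [15, Theorem 10.21].

**Theorem 5.1.** *Let $h$ have degree at most $m$ in independent variables, each uniform on $a$ points. Then $\|h\|_q\le(aq)^{m/2}\|h\|_2$ for $q\ge2$.*

To use it we make two reductions. First, we may assume that $I$ is finite and $\mathbb EY=0$. Indeed, a maximum over finitely many groups passes to the limit $f^r\to f$ in $L^2$, and monotone convergence then gives the countable supremum.

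Second, fix $a\in\{2,3\}$. Take independent copies $\xi_{i,1},\dots,\xi_{i,a}$ of each $X_i$. Take also independent pairs $(Z_i,Z_i')$, uniform among ordered pairs of *distinct* elements of $\{1,\dots,a\}$. Then $(\xi_{i,Z_i},\xi_{i,Z_i'})_i$ has the law of $(X,X')$. Conditionally on $\xi$, we have $Y^u=g(Z^u)$, where $g(z)=f((\xi_{i,z_i})_i)$.

Decompose $g$ under the uniform law on $\{1,\dots,a\}^I$. Substituting $\xi$ in $f_{\le m}$ gives a function of $z$ of degree at most $m$, so $\mathbb E_\xi\|g_{>m}\|_2^2\le\|f_{>m}\|_2^2$. Also $\mathbb E_\xi\|g\|_2^2=\|f\|_2^2$. Summation by parts gives, for every nondecreasing $\psi\ge0$,
$$\mathbb E_\xi\sum_w\psi(|w|)\|g_w\|_2^2\le\sum_w\psi(|w|)\|f_w\|_2^2.\tag{3}$$

### 5.2 Separated endpoints

Take $a=3$. Let $v\subset I$, and let $K_1,\dots,K_r$ be disjoint subsets of $I$, each listed in some order. Write $K_l(n)$ for the first $n$ elements of $K_l$. For $\mathbf n=(n_1,\dots,n_r)$ with $0\le n_l\le|K_l|$, define the mixed difference
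$$\Delta g(\mathbf n)=\sum_{A\subset\{1,\dots,r\}}(-1)^{r-|A|}\,g\big(Z^{\,v\oplus\bigcup_{l\in A}K_l(n_l)}\big).$$
The next lemma combines the forward–backward martingale idea of [13, 14] with Cairoli's iteration of Doob's inequality [4].

**Lemma 5.2.** *Let $s^2=\sum_w\|g_w\|_2^2\prod_l|w\cap K_l|$. Then*
$$\big\|\max_{\mathbf n}|\Delta g(\mathbf n)|\big\|_2\le16^rs .$$
*If $g$ has degree at most $m$ and $q\ge2$, the $L^q$ norm of this maximum is at most $16^r(6q)^{m/2}s$.*

*Proof.* Exchanging $Z_i$ and $Z_i'$ for $i\notin v$, we may assume $v=I$. Telescoping gives $\Delta g(\mathbf n)=\sum_{\mathbf 1\le\mathbf k\le\mathbf n}\gamma(\mathbf k)$. If $i_l$ is the $k_l$-th element of $K_l$, then $\gamma(\mathbf k)$ is obtained from $g$ as follows:

- the coordinates in $\bigcup_lK_l(k_l-1)$ are set to their values in $Z'$;
- each coordinate $i=i_l$ is integrated against the signed measure $\delta_{Z_i'}-\delta_{Z_i}$;
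- all other coordinates are set to their values in $Z$.

Let $Z_i''$ be the third point of $\{1,2,3\}$, and write
$$\delta_{Z_i'}-\delta_{Z_i}=(\delta_{Z_i'}-\delta_{Z_i''})+(\delta_{Z_i''}-\delta_{Z_i}).$$
Label these two terms $+$ and $-$. This splits $\gamma$ into $\sum_{\sigma\in\{+,-\}^r}\gamma^\sigma$.

All these measures have mass zero, so only the $g_w$ with $w\supset\{i_1,\dots,i_r\}$ contribute to $\gamma^\sigma(\mathbf k)$. Each of the $2^r$ points at which they are evaluated is uniform. Hence
$$\sum_{\mathbf k}\|\gamma^\sigma(\mathbf k)\|_2^2\le4^r\sum_{\mathbf k}\ \sum_{w\supset\{i_1,\dots,i_r\}}\|g_w\|_2^2=4^rs^2.\tag{4}$$

Fix $\sigma$ and $l$, and consider a filtration in which all pairs outside $K_l$ are known from the start.

- If $\sigma_l=+$, the $Z_i$ with $i\in K_l$ are also known, and the $Z_i'$ are revealed in the order of $K_l$.
- If $\sigma_l=-$, the $Z_i'$ with $i\in K_l$ are also known, and the $Z_i$ are revealed in reverse order.

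In both cases $\gamma^\sigma(\mathbf k)$ is known once coordinate $i_l$ is revealed. It changes sign if the revealed value is exchanged with $Z_{i_l}''$. So it is a martingale difference at that step, for a filtration that does not depend on the other entries of $\mathbf k$.

It follows that the $\gamma^\sigma(\mathbf k)$ are orthogonal. By (4), their total sum $\Sigma^\sigma$ satisfies $\|\Sigma^\sigma\|_2\le2^rs$.

Now form the rectangular partial sums of $\gamma^\sigma$, summing backwards in the directions with $\sigma_l=-$. The maximum of their absolute values over any set of directions is a submartingale in each remaining direction. Applying Doob's inequality $r$ times bounds the $L^q$ norm of the overall maximum by $2^r\|\Sigma^\sigma\|_q$. Each sum over $\mathbf k\le\mathbf n$ is a signed sum of at most $2^r$ of these partial sums. Therefore
$$\big\|\max_{\mathbf n}|\Delta g(\mathbf n)|\big\|_q\le4^r\sum_\sigma\|\Sigma^\sigma\|_q .$$
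Taking $q=2$ gives the first claim. If $g$ has degree at most $m$, so does $\Sigma^\sigma$ as a function of the pairs $(Z_i,Z_i')$. These are uniform on six points, and Theorem 5.1 gives the second claim. ∎

### 5.3 Proof of Theorem 2.1

Let $I=\{1,\dots,p\}$ and $a=3$. By (3), it suffices to prove that
$$\mathbb EM_d^2\le C_dQ,\qquad\text{where}\quad M_d=\max_{u\in\mathcal W_d}|g(Z^u)|,\quad Q=\sum_w(1+|w|)^d\|g_w\|_2^2 .$$
This is clear for $d=0$. For $d=1$ it follows from Lemma 5.2 with $K_1=I$.

Let $d\ge2$ and $Q>0$. By induction we need only consider the groups $u=c\oplus[t_1]\oplus\dots\oplus[t_d]$ with $1\le t_1<\dots<t_d<p$, for a fixed $c\in\{\emptyset,I\}$.

**1. A change of time.** Put $\alpha_i=\sum_{w\ni i}|w|^{d-1}\|g_w\|_2^2$, so that $\sum_i\alpha_i\le Q$. Cut $[0,1]$ into $p$ consecutive cells with lengths proportional to $\alpha_i/Q+1/p$. Cell $i$ has length at least $\alpha_i/(2Q)$. Let $x_i$ be its midpoint and $y_i$ its right end, so that $[t]=\{i:x_i<y_t\}$.

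A dyadic interval of *level* $j$ is an interval $[n2^{-j},(n+1)2^{-j})\subset[0,1)$. If such an interval $J$ contains some $y_t$, it contains at least half of every cell whose midpoint it contains. In that case
$$\sum_{i:\,x_i\in J}\alpha_i\le4Q\,2^{-j}.\tag{5}$$

**2. Separating the endpoints.** Given $u$, let $J_l$ be the largest dyadic interval containing $y_{t_l}$ and no other $y_{t_k}$. The intervals $J_1,\dots,J_d$ are disjoint. Let $J_l^*$ be the dyadic sibling of $J_l$, and let $e_l$ be their common endpoint. By maximality, $J_l^*$ contains at least one $y_{t_k}$, and $J_k\subset J_l^*$ for each such $k$.

List $K_l=\{i:x_i\in J_l\}$ by increasing distance from $x_i$ to $e_l$, and set
$$v=c\oplus\{i:x_i<e_1\}\oplus\dots\oplus\{i:x_i<e_d\}.$$
These objects depend only on $\mathbf J=(J_1,\dots,J_d)$, and $u=v\oplus\bigcup_lK_l(n_l)$ for some $\mathbf n$. By inclusion–exclusion,
$$g(Z^u)=\sum_{B\subset\{1,\dots,d\}}\Delta_{\mathbf J,B}\,g(\mathbf n),\tag{6}$$
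where $\Delta_{\mathbf J,B}$ is the mixed difference built from $v$ and $(K_l)_{l\in B}$.

Suppose that two indices $k,l\notin B$ have sibling intervals. Then $e_k=e_l$, so every group occurring in $\Delta_{\mathbf J,B}$ belongs to $\mathcal W_{d-2}$. The corresponding term of (6) is at most $2^dM_{d-2}$ in absolute value, and the induction hypothesis controls it.

Call all other pairs $(\mathbf J,B)$ *admissible*. The *depth* of a pair is the largest level of the $J_l$. An admissible pair has two properties.

- (a) Some $J_k$ with $k\in B$ has level equal to the depth.
- (b) For each $l\notin B$, the interval $J_l^*$ contains some $J_k$ with $k\in B$.

To see this, let a dyadic interval $H$ contain at least two of $J_1,\dots,J_d$, and take $J_k\subset H$ of maximal level. Its sibling lies in $H$ and contains some $J_{k'}$, so it equals $J_{k'}$. By admissibility, $k$ or $k'$ belongs to $B$. Taking $H=[0,1)$ proves (a). Taking $H=J_l^*$ proves (b), unless $J_l^*$ contains only one $J_k$. In that case $J_k=J_l^*$, and $k\in B$ by admissibility.

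Put $q=4d$, and define $\kappa\in(0,1)$ by $(6q)^{\kappa/2}=2^{1/8}$. For an admissible pair of depth $j$, we split $g=g_{\le\kappa j}+g_{>\kappa j}$.

**3. The low degree part.** Take $k$ as in (a). By (5), the quantity $s^2$ of Lemma 5.2 is at most
$$\sum_w\|g_w\|_2^2\,|w|^{d-1}|w\cap K_k|=\sum_{i\in K_k}\alpha_i\le4Q\,2^{-j}.$$
There are at most $2^{(j+2)d}$ pairs of depth $j$. The maximum of $|\Delta_{\mathbf J,B}\,g_{\le\kappa j}(\mathbf n)|$ over the admissible ones and over $\mathbf n$ therefore has $L^q$ norm at most
$$2^{(j+2)/4}\cdot16^d\,2^{j/8}\cdot2\sqrt Q\,2^{-j/2}=C_d\,2^{-j/8}\sqrt Q .$$
This is summable in $j$.

**4. The high degree part.** We bound the squared maximum over all admissible pairs by the sum of squares. By Lemma 5.2, its expectation is at most
$$16^{2d}\sum_w\|g_w\|_2^2\,L(w),\qquad L(w)=\sum_{\substack{(\mathbf J,B)\text{ admissible}\\ \text{of depth}\,<\,|w|/\kappa}}\ \prod_{l\in B}|w\cap K_l| .$$
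The number $L(w)$ counts these pairs together with a choice of marks $i_l\in w\cap K_l$ for $l\in B$. We count them in three steps.

- For a given $B$, there are at most $|w|^{|B|}$ choices of marks.
- For $l\notin B$, property (b) shows that $J_l^*$ contains one of the points $x_{i_k}$. Its level is at least 1 and less than $|w|/\kappa$. This leaves at most $d|w|/\kappa$ choices for $J_l$.
- The intervals $J_l$ with $l\in B$ are then determined. Indeed, the parent of $J_l$ contains another $J_k$. So $J_l$ is the largest dyadic interval that contains $x_{i_l}$, no other marked point, and no $J_k$ with $k\notin B$.

Hence $L(w)\le(2d/\kappa)^d|w|^d$, and the high degree part contributes at most $C_dQ$. Summing the $2^d$ terms of (6) completes the proof. ∎

### 5.4 General families of groups

For inputs indexed by space, one may prefer rectangles or discs to windows. Recall that a family $\mathcal U$ *shatters* a set if every subset of that set is its intersection with some $u\in\mathcal U$. The VC dimension of $\mathcal U$ is the supremum of the sizes of the finite shattered sets.

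**Theorem 5.3.** *Let $\mathcal U$ be a countable family of subsets of $I$.*

1. *If $\mathcal U$ has VC dimension at most $d$, then*
$$\mathbb E\sup_{u\in\mathcal U}(Y^u-\mathbb EY)^2\le V\,\mathbb E\exp\big(C_d\log^2(2D)\big).$$
*When the right-hand side is finite, both conclusions of Theorem 3.1 hold with $\mathcal U$ in place of $\mathcal W_d$.*
2. *If $\mathcal U$ has infinite VC dimension, there is a linear Gaussian model (so $D=1$) for which $\sup_{u\in\mathcal U}|S_N^u|=\infty$ almost surely, for every $N\ge2$.*

*Proof of 1.* Use Section 5.1 with $a=2$, labelling the two points $\pm1$. Then $Z^u=Z\tau^u$, where $\tau_i^u$ is $1$ on $u$ and $-1$ elsewhere. Write $\chi_w(z)=\prod_{i\in w}z_i$. By (3) and the Cauchy–Schwarz inequality over degrees, it suffices to show, for $g=\sum_{|w|=m}\hat g(w)\chi_w$ with $m\ge1$, that
$$\big\|\max_u|g(Z^u)|\big\|_2\le\exp\big(C_d\log^2(2m)\big)\|g\|_2.\tag{7}$$
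Put $r=\lfloor d\log_2(m+1)\rfloor$.

**Chaining.** This step is standard (compare [1]). Let $h$ have degree at most $r$, and put $\beta_i=\sum_{w\ni i}\hat h(w)^2$. Then
$$\sum_i\beta_i\le r\|h\|_2^2,\qquad\|h(Z^u)-h(Z^v)\|_2^2\le4\sum_{i\in u\oplus v}\beta_i .$$
For any probability $\mu$ on $I$, the family $\mathcal U$ has a $2^{-j}$-net of size at most $C_d2^{jd}$ for the distance $\mu(u\oplus v)$ [10]. Take $\mu$ proportional to $\beta$, and apply Theorem 5.1 with $q=4d$. The maximum of the links at level $j$ has $L^q$ norm at most $C_d2^{-j/4}(8d)^{r/2}\sqrt r\,\|h\|_2$. Summing over $j$,
$$\big\|\max_u|h(Z^u)|\big\|_2\le C_d^{\,r}\|h\|_2.\tag{8}$$

**Interpolation.** We use the partial identification idea of Wigderson and Yehudayoff [20]. Fix $w$ of size $m$, and let $\mathcal C$ be the set of restrictions of the $\tau^u$ to $w$. By Sauer's lemma, $k:=|\mathcal C|\le(m+1)^d$.

For $c\in\mathcal C$, choose $B(c)\subset w$ of maximal size such that at most $k2^{-|B(c)|}$ elements of $\mathcal C$ agree with $c$ on $B(c)$. Then $|B(c)|\le r$.

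Suppose that $c'$ agrees with $c$ on $B(c)$ and differs from it at $i$. By maximality, more than $k2^{-|B(c)|-1}$ elements agree with $c$ on $B(c)\cup\{i\}$. Fewer than this number therefore agree with $c'$ there, so $|B(c')|>|B(c)|$.

The matrix of the indicators "$c'$ agrees with $c$ on $B(c)$" is thus $\mathrm{Id}+\Lambda$, where $\Lambda$ has entries in $\{0,1\}$ and $\Lambda^{r+1}=0$. Inverting it expresses $\chi_w$ on $\mathcal C$ as a combination of the $k$ functions $\tau\mapsto\prod_{i\in B(c)}(1+c_i\tau_i)/2$, with coefficients bounded by $(r+1)k^r$. Consequently, for all $u\in\mathcal U$,
$$\chi_w(\tau^u)=\sum_{B\subset w}\zeta_{w,B}\,\chi_B(\tau^u),\qquad|\zeta_{w,B}|\le(r+1)(m+1)^{d(r+1)},$$
with $\zeta_{w,B}=0$ when $|B|>r$.

**Random restriction.** Let $A$ contain each input independently with probability $1/(2m)$. For $B\subset w$ with $|B|\le r$, we have $\pi_B:=\mathbb P(A\cap w=B)\ge\frac12(2m)^{-r}$. Put
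$$g^A=\sum_w\hat g(w)\,\frac{\zeta_{w,w\cap A}}{\pi_{w\cap A}}\,\chi_w .$$
The interpolation formula gives $g(Z^u)=\mathbb E_A\,g^A(Z^{u\cup A^c})$. For fixed $A$ and $(Z_i)_{i\notin A}$, the function $g^A$ has degree at most $r$ in the remaining variables. By (8), the left-hand side of (7) is at most
$$C_d^{\,r}\cdot2(2m)^r(r+1)(m+1)^{d(r+1)}\|g\|_2 .$$
This proves (7). Section 3.3 now applies with the weight $\exp(C_d\log^2(2|w|))$ in place of $|w|^d$. ∎

*Proof of 2.* Choose disjoint shattered sets $B_j$ of size $16^j$, for $j\ge1$. Put $a_i=8^{-j}$ on $B_j$ and $a_i=0$ elsewhere. Let $Y=\sum_ia_iX_i$ with standard Gaussian inputs.

Conditionally on $X^{(1)},\dots,X^{(N)}$, we have $S_N^u=h(u)+\sigma\sum_{i\notin u}a_iG_i$. Here $h$ is a fixed function, $\sigma>0$, and the $G_i$ are independent standard Gaussian variables. Boundedness in $u$ is a tail event for $(G_i)$. If it had probability one, replacing $G$ by $-G$ would show that $\sup_u|\sum_{i\notin u}a_iG_i|$ is almost surely finite.

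Now choose $u$, as a function of $(G_i)_{i\in B_j}$, so that $u\cap B_j=\{i\in B_j:G_i<0\}$. The contribution of $B_j$ to the sum is asymptotic to $2^j/\sqrt{2\pi}$. The rest is conditionally centered, with variance at most 1. The supremum is therefore almost surely infinite, so the tail event has probability zero. ∎

**Remark 5.4.** Theorem 5.3 shows that $S_N^u$ is uniformly consistent over $\mathcal U$ for all models of finite degree exactly when $\mathcal U$ is a VC family. We do not claim that its moment condition is sharp. The family $\mathcal W_d$ cuts out about $m^d$ subsets from $m$ inputs, and its critical moment is $d$. We do not know whether this growth exponent is the critical moment for every VC family.
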